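\documentclass[technote]{IEEEtran}

\usepackage{amsmath}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{Sharp Convexity Properties of the Generalized Marcum Q Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu (2011) proved that the generalized Marcum Q function $Q_\nu(a,b)$ is log-concave in $b$ when $\nu\geq 1/2$. We show that, for $0<\nu\leq 1$ and $a\geq 0$, the least $\theta>0$ that makes $(-\log Q_\nu(a,b))^\theta$ convex in $b$ is $1/(2\nu)$. The least exponent that works for all $\nu\geq 1$ and $a\geq 0$ is an explicit constant, about $0.552$. The main tool is that, for $\nu\geq 1/2$, the noncentral chi distribution decreases in the convex transform order as $a$ grows. For $0<\nu<1/2$ we show that $\log Q_\nu(a,b)$ has exactly one inflection point in $b$, located below $\sqrt{1-2\nu}$. For $\nu\geq 1/2$ we also show that the probit of $1-Q_\nu(a,b)$ is jointly concave in $(a,b)$. This yields the log-concavity of $1-Q_\nu(a,b)$ in $b$ conjectured by Sun, Baricz and Zhou (2010).
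\end{abstract}

\begin{IEEEkeywords}
convex transform order; Ehrhard inequality; failure rate; log-concavity; noncentral chi distribution.
\end{IEEEkeywords}

\section{Introduction}
Detection probabilities in radar and error rates on fading channels are often expressed through the generalized Marcum Q function \cite{M60, SBZ},
\begin{equation}
\label{def}
Q_\nu(a,b)=a^{1-\nu}\int_b^\infty t^\nu e^{-(t^2+a^2)/2} I_{\nu-1}(at)\,{\rm d}t.
\end{equation}
Here $\nu>0$, $a,b\geq 0$, the case $a=0$ is understood as a limit, and $I_\nu$ is the modified Bessel function of the first kind. Put
$$H_\nu(a,b)=-\log Q_\nu(a,b).$$
Settling Conjecture~1 of Sun, Baricz and Zhou \cite{SBZ}, Yu \cite[Theorem~1]{Y11} showed that $H_\nu(a,b)$ is convex in $b$ for every $a\geq 0$ precisely when $\nu\geq 1/2$.

Our first result strengthens this for every $\nu>1/2$ and gives its counterpart for $\nu<1/2$. Define
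\begin{equation}
\label{kappa}
\kappa(t)=\frac{(t+1)(t-1-\log t)}{2(t-1)^2},\quad \theta_*=1-\inf_{t>1}\kappa(t).
\end{equation}
Numerically $\theta_*\approx 0.5519$. Remark~1 below proves that $0.55<\theta_*\leq 5/9$.

\begin{theorem}
\label{power}
Let $\theta>0$.

(i) For each $0<\nu\leq 1$ and each $a\geq 0$, the function $H_\nu(a,b)^\theta$ is convex in $b\in[0,\infty)$ if and only if $\theta\geq 1/(2\nu)$.

(ii) The function $H_\nu(a,b)^\theta$ is convex in $b\in[0,\infty)$ for all $\nu\geq 1$ and all $a\geq 0$ if and only if $\theta\geq\theta_*$.
\end{theorem}

Thus, for any $\theta\geq\theta_*$, convexity of $H_\nu^\theta$ in $b$ is equivalent to $\nu\geq 1/(2\theta)$. Yu's theorem is the case $\theta=1$.

Behind Theorem~\ref{power} is a comparison between different values of $a$. Let $X_a$ have the noncentral chi distribution with $2\nu$ degrees of freedom, so that $\Pr(X_a>b)=Q_\nu(a,b)$. Following van Zwet \cite{vZ64}, one says that $X$ is smaller than $Y$ in the convex transform order if $Y$ is distributed as an increasing convex function of $X$.

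\begin{theorem}
\label{order}
Let $\nu>0$ and $0\leq c<a$. Define the increasing bijection $T$ of $[0,\infty)$ by
$$Q_\nu(c,T(b))=Q_\nu(a,b).$$

(i) If $\nu\geq 1/2$, then $T$ is strictly convex.

(ii) If $\nu<1/2$, then $T$ is not convex.

(iii) For every $\nu>0$, the map $x\mapsto T(\sqrt{x})^2$ is strictly convex.
\end{theorem}

So $X_a$ decreases with $a$ in the convex transform order exactly when $\nu\geq 1/2$, and $X_a^2$ does so for all $\nu>0$. Taking $c=0$ reduces every statement of the type of Yu's theorem to one about the incomplete gamma function.

\begin{corollary}
\label{transform}
Let $\nu\geq 1/2$ and let $G$ be a nonincreasing real function on $(0,1)$. Then $G(Q_\nu(a,b))$ is convex in $b>0$ for all $a\geq 0$ if and only if it is so for $a=0$.
\end{corollary}

Below the threshold $\nu=1/2$, log-concavity fails only on an initial interval, whose length is bounded independently of $a$.

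\begin{theorem}
\label{bathtub}
Let $0<\nu<1/2$ and $a\geq 0$. There is $b_*\in(0,\sqrt{1-2\nu})$ such that $\partial^2\log Q_\nu(a,b)/\partial b^2$ is positive for $0<b<b_*$ and negative for $b>b_*$.
\end{theorem}

In other words, the failure rate of $X_a$ is then bathtub shaped. Together, Theorems~\ref{power} and \ref{bathtub} show that for all $\nu>0$ and $a\geq 0$ the function $Q_\nu(a,b)$ is log-concave on the half-line $b\geq\sqrt{\max\{1-2\nu,0\}}$.

Letting $a\to\infty$ in Theorem~\ref{order} leads to a result for the lower tail. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}
\label{probit}
If $\nu\geq 1/2$, then $\Phi^{-1}(1-Q_\nu(a,b))$ is jointly concave in $(a,b)\in[0,\infty)\times(0,\infty)$, and hence $1-Q_\nu(a,b)$ is jointly log-concave there. If $0<\nu<1/2$, then for all sufficiently large $a$ the function $1-Q_\nu(a,b)$ is not log-concave in $b$.
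\end{theorem}

Log-concavity of $1-Q_\nu(a,b)$ in $b$ was proved in \cite{SBZ} for $\nu\geq 3/2$, and Conjecture~2 of that paper asserts it for $1/2\leq\nu<3/2$. Yu \cite{Y11} confirmed this for $a\leq 1$ and, with one step checked numerically, for $\nu\geq\nu_0\approx 0.7845$. Theorem~\ref{probit} covers the case $1/2\leq\nu<\nu_0$, $a>1$ left open there. When $2\nu$ is an integer, the concavity in Theorem~\ref{probit} is Ehrhard's inequality \cite{E83} applied to Euclidean balls, so our contribution is the case of noninteger $2\nu$.

For the Rice distribution we have $Q_1(0,b)=e^{-b^2/2}$. Theorem~\ref{order} and the tangent line inequality then give a bound with Gaussian decay, where the tangent to $\log Q_1$ gives only exponential decay.

\begin{corollary}
For $a>0$ the function $\sqrt{-\log Q_1(a,b)}$ is strictly convex in $b\geq 0$. If $H_0$ and $h_0$ are the values of $H_1$ and $\partial H_1/\partial b$ at $(a,b_0)$, where $b_0>0$, then
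$$Q_1(a,b_0+x)\leq Q_1(a,b_0)\exp\left(-h_0x-\frac{h_0^2x^2}{4H_0}\right)$$
for all $x\geq 0$.
\end{corollary}

The other closely related results concern $X_a^2$. Finner and Roters \cite{FR97} showed that $Q_\nu(a,\sqrt{x})$ is log-concave in $x$ for $\nu\geq 1$, and that $1-Q_\nu(a,\sqrt{x})$ is log-concave in $x$ for $\nu>0$. Theorem~\ref{order}(iii) reduces the first of these to the case $a=0$. Yu \cite{Y11b} classified the shapes of the density of $X_a^2$, and Segura \cite{S14} bounded the inflection points of its distribution function. Gaunt and Ouimet \cite{GO26} recently studied log-convexity and log-concavity for sums and differences of such variables. The classical model for Theorem~\ref{order} is van Zwet's ordering of the gamma distributions by their shape parameter \cite{vZ64}.

Section~II contains the proofs. The main idea is to follow the level curves of $Q_\nu$ as $a$ varies. No step depends on numerical verification.

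\section{Proofs of the Main Results}
We drop $\nu$ from the notation, and subscripts $a,b,z$ denote partial derivatives. The density of $X_a$ is
$$f=-Q_b=\frac{b^{2\nu-1}e^{-(a^2+b^2)/2}}{2^{\nu-1}}\sum_{n=0}^\infty\frac{(ab/2)^{2n}}{n!\,\Gamma(\nu+n)}.$$
Both $f$ and $Q$ are positive and smooth for $a\geq 0$, $b>0$. Put $r(s)=I_\nu(s)/I_{\nu-1}(s)$. The recurrences and the product formula for Bessel functions \cite[(9.6.26), (9.5.10)]{AS72} give
\begin{align}
\label{riccati}
sr'(s)&=s-(2\nu-1)r(s)-sr(s)^2,\\
\label{partial}
r(s)&=\sum_{n=1}^\infty\frac{2s}{s^2+j_n^2},
\end{align}
where $j_n$ are the positive zeros of $J_{\nu-1}$. The power series and \cite[(9.7.1)]{AS72} give
\begin{align}
\label{small}
r(s)&=\frac{s}{2\nu}-\frac{s^3}{8\nu^2(\nu+1)}+O(s^5), &&s\to 0,\\
\label{large}
r(s)&=1-\frac{2\nu-1}{2s}+O(s^{-2}), &&s\to\infty.
\end{align}
We also have
\begin{equation}
\label{score}
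\frac{f_a}{f}=br(ab)-a,\quad \frac{f_b}{f}=\frac{2\nu-1}{b}-b+ar(ab).
\end{equation}
By (\ref{riccati}) and (\ref{score}), $f_a+(r(ab)f)_b=0$. Integration in $b$ yields
\begin{equation}
\label{transport}
Q_a+r(ab)Q_b=0,
\end{equation}
which is a form of the known derivative formulas for $Q$ (see \cite[Section~2]{S14}).

The first lemma is known: see \cite{A74} for the monotonicity, and \cite{W83} for the concavity in the setting of directional statistics. We include a short proof that covers all real $\nu\geq 1/2$.

\begin{lemma}
\label{ratio}
If $\nu\geq 1/2$, then $0<r<1$, $r'>0$ and $r''<0$ on $(0,\infty)$.
\end{lemma}
\begin{IEEEproof}
By (\ref{small}), $r'>0$ and $r''<0$ for small $s>0$. Dividing (\ref{riccati}) by $s$ and differentiating gives
$$r''+\left(\frac{2\nu-1}{s}+2r\right)r'=\frac{(2\nu-1)r}{s^2}\geq 0.$$
Hence $s^{2\nu-1}\exp(2\int_0^s r)\,r'(s)$ is nondecreasing, and $r'>0$ throughout. Then $0<r<1$ by (\ref{large}). Differentiating (\ref{riccati}) twice gives
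$$sr'''+(2\nu+1+2sr)r''=-2r'(2r+sr')<0.$$
At a first positive zero of $r''$ we would have $r'''\geq 0$, which this inequality excludes.
\end{IEEEproof}

Fix $c\geq 0$. For $a\geq c$ and $z>0$ define $B(a,z)>0$ by
\begin{equation}
\label{level}
Q(a,B(a,z))=Q(c,z).
\end{equation}
Then $B(a,\cdot)$ is the inverse of the map $T$ in Theorem~\ref{order}. We study it by differentiating quantiles with respect to the parameter, a device that Saunders and Moran \cite{SM78} used for ratios and differences of quantiles.

\begin{lemma}
\label{flow}
For every $\nu>0$,
\begin{align}
\label{B}
B(a,z)&=z+\int_c^a r(tB(t,z))\,{\rm d}t,\\
\label{Bz}
B_z(a,z)&=\exp\int_c^a t\,r'(tB(t,z))\,{\rm d}t.
\end{align}
If $\nu\geq 1/2$ and $a>c$, then $B_z\geq 1$ and $B$ is strictly concave in $z$.
\end{lemma}
\begin{IEEEproof}
Since $Q_b<0$, the implicit function theorem shows that $B$ is smooth. By (\ref{transport}), $B_a=r(aB)$. Together with $B(c,z)=z$ this gives (\ref{B}). Differentiation in $z$ gives $(B_z)_a=ar'(aB)B_z$, and (\ref{Bz}) follows. For $\nu\geq 1/2$ and $t>0$, the integrand in (\ref{Bz}) is positive and strictly decreasing in $z$, by Lemma~\ref{ratio} and because $B$ strictly increases in $z$.
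\end{IEEEproof}

Next we treat $a=0$. Note that $H^\theta$ is convex in $b$ if and only if $HH_{bb}/H_b^2\geq 1-\theta$ for all $b>0$.

\begin{lemma}
\label{central}
Let $R_\nu(b)$ be the value of $HH_{bb}/H_b^2$ at $(0,b)$.

(i) If $1/2\leq\nu\leq 1$, then $R_\nu(b)\geq 1-1/(2\nu)$ for all $b>0$.

(ii) The infimum of $R_\nu(b)$ over $\nu>1$ and $b>0$ is $1-\theta_*$.
\end{lemma}
\begin{IEEEproof}
Write $y=b^2/2$ and $\Gamma(\nu,y)=\int_y^\infty x^{\nu-1}e^{-x}\,{\rm d}x$. Then $H(0,b)=L(y)$, where $L(y)=-\log(\Gamma(\nu,y)/\Gamma(\nu))$. Set
\begin{align*}
g(y)&=yL'(y)=y^\nu e^{-y}/\Gamma(\nu,y),\\
k(y)&=yg'(y)/g(y)=\nu-y+g(y).
\end{align*}
We have $bH_b=2g$ and $bH_{bb}/H_b=2k-1$, so
\begin{equation}
\label{R}
R_\nu(b)=\left(k(y)-\frac12\right)\frac{L(y)}{g(y)}.
\end{equation}
A change of variable also gives
\begin{equation}
\label{mills}
\frac{1}{L'(y)}=\int_0^\infty\left(1+\frac{x}{y}\right)^{\nu-1}e^{-x}\,{\rm d}x.
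\end{equation}

(i) Since $\nu\leq 1$, (\ref{mills}) shows that $L$ is concave. Integration by parts gives $\int_y^\infty\Gamma(\nu,x)\,{\rm d}x=k(y)\Gamma(\nu,y)$, that is,
$$k(y)=\int_0^\infty e^{L(y)-L(y+x)}\,{\rm d}x.$$
Hence $k$ is nondecreasing, and $k\geq k(0+)=\nu\geq 1/2$. From $g'=kL'$ and $g(0+)=L(0)=0$ we get $g\leq kL$. By (\ref{R}),
$$R_\nu(b)\geq 1-\frac{1}{2k(y)}\geq 1-\frac{1}{2\nu}.$$

(ii) Let $\nu>1$. Now (\ref{mills}) gives $L''>0$, so $k=1+yL''/L'>1$. We claim that $g$ is convex. (For integer $\nu$ this is the convexity of the Erlang loss rate \cite{K90}.) We have $g=1/M$, where
$$M(y)=\int_0^\infty(1+x)^{\nu-1}e^{-yx}\,{\rm d}x.$$
Let $V\geq 0$ have density proportional to this integrand. The density is log-concave, hence so is the survival function $S$ of $V$. As $S(0)=1$, it follows that $S(x+x')\leq S(x)S(x')$ for $x,x'\geq 0$. Integration over $x$ and $x'$ gives $EV^2\leq 2(EV)^2$. This says $MM''\leq 2M'^2$, which is $g''\geq 0$.

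Fix $y$ and write $k=k(y)$. By convexity, $g(xy)\geq g(y)(1+k(x-1))$ for $x>0$. Since $g>0$,
\begin{align*}
\frac{L(y)}{g(y)}&=\int_0^1\frac{g(xy)}{g(y)}\frac{{\rm d}x}{x}\geq\int_{1-1/k}^1\frac{1+k(x-1)}{x}\,{\rm d}x\\
&=1-(k-1)\log\frac{k}{k-1}.
\end{align*}
Substitution in (\ref{R}) gives $R_\nu(b)\geq\kappa(k/(k-1))\geq 1-\theta_*$.

For the reverse inequality, fix $t>1$, take $y=\nu t$ and let $\nu\to\infty$. By dominated convergence,
$$\nu M(y)=\int_0^\infty\left(1+\frac{x}{\nu}\right)^{\nu-1}e^{-tx}\,{\rm d}x\to\frac{1}{t-1},$$
and in the same way $-\nu^2M'(y)\to(t-1)^{-2}$. Thus $g(y)/\nu\to t-1$ and $k(y)=-yM'(y)/M(y)\to t/(t-1)$. Moreover
$$L(y)=y-\nu\log y-\log M(y)+\log\Gamma(\nu),$$
so Stirling's formula gives $L(y)/\nu\to t-1-\log t$. By (\ref{R}), $R_\nu(\sqrt{2\nu t})\to\kappa(t)$. Since $t>1$ is arbitrary, (ii) follows.
\end{IEEEproof}

{\bf Remark 1.} Since $\log 4>1.38$, we have $\kappa(4)=5(3-\log 4)/18<0.45$, so $\theta_*>0.55$. On the other hand, $\kappa(t)\geq 4/9$ is equivalent to
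$$\frac{(t-1)(t+17)}{9(t+1)}-\log t\geq 0.$$
The left side vanishes at $t=1$ and has derivative $(t-1)(t-3)^2/(9t(t+1)^2)$. Hence $\theta_*\leq 5/9$.

\begin{IEEEproof}[Proof of Theorem~\ref{power}]
We begin with necessity. As $b\downarrow 0$ we have $H(a,b)\sim Cb^{2\nu}$ for some $C>0$. If $H^\theta$ is convex, then $H^\theta/b$ is bounded near zero, and so $2\nu\theta\geq 1$. Necessity in (ii) follows from Lemma~\ref{central}(ii).

For sufficiency, first let $\nu\geq 1/2$. Lemma~\ref{central} proves both parts for $a=0$; the case $\nu=1$ of (ii) follows from (i) because $\theta_*>1/2$. For $a>0$, take $c=0$ in Lemma~\ref{flow}. The inverse $T$ of $B(a,\cdot)$ is convex, and $H(a,b)^\theta=H(0,T(b))^\theta$. An increasing convex function of a convex function is convex, so the result extends to all $a$.

Now let $p=2\nu<1$. Here we use Yu's criterion \cite[Lemma~1]{Y11}: if a continuous density on $[0,\infty)$ increases on $[0,x_0]$ and is decreasing and log-concave on $[x_0,\infty)$, for some $x_0\geq 0$, then its survival function is log-concave. The density of $X_a^p$ at $x=b^p$ is $b^{1-p}f(a,b)/p$, which extends continuously to $x=0$. By (\ref{score}), its logarithmic derivative with respect to $x$ is
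$$-\frac{b^{2-p}}{p}\left(1-\frac{ar(ab)}{b}\right).$$
By (\ref{partial}), the factor in parentheses is nondecreasing in $b$ and tends to $1$. Thus the logarithmic derivative is nonnegative up to some $x_0\geq 0$, and negative and decreasing afterwards. By the criterion, $K(x)=H(a,x^{1/p})$ is convex. Since $K(0)=0$, the ratio $K(x)/x$ is nondecreasing. Therefore
$$\frac{\partial}{\partial b}H(a,b)^{1/p}=\left(\frac{K(x)}{x}\right)^{1/p-1}K'(x),\quad x=b^p,$$
is a product of nonnegative nondecreasing functions. So $H^{1/p}$ is convex, and hence so is $H^\theta$ for every $\theta\geq 1/p$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{order}]
Part (i) follows from Lemma~\ref{flow} by inversion.

For (ii), let $\nu<1/2$ and suppose that $T$ is convex. Then $B(a,z)-z$ is concave in $z$. The function $r$ is nonnegative and bounded, and tends to $1$ at infinity. So (\ref{B}) shows that $B(a,z)-z\to a-c$ as $z\to\infty$, and that $z\leq B(t,z)\leq 2z$ for $t\in[c,a]$ and large $z$. A concave function with a finite limit at infinity is nondecreasing. Hence
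\begin{equation}
\label{contra}
\int_c^a\big(r(tB(t,z))-1\big)\,{\rm d}t\leq 0\quad\mbox{for all } z>0.
\end{equation}
By (\ref{large}) there are $\delta,s_0>0$ with $r(s)\geq 1+\delta/s$ for $s\geq s_0$. If $c>0$, this contradicts (\ref{contra}) once $cz\geq s_0$. If $c=0$, split the integral at $t=s_0/z$. For large $z$ it is at least
$$-\frac{s_0}{z}+\frac{\delta}{2z}\log\frac{az}{s_0}>0,$$
which again contradicts (\ref{contra}).

For (iii), it suffices to show that $B^2$ is strictly concave as a function of $z^2$. Its derivative with respect to $z^2$ is $BB_z/z$. From (\ref{Bz}) and $(\log B)_a=r(aB)/B$ we get
$$\frac{BB_z}{z}=\exp\int_c^a t\,\psi(tB(t,z))\,{\rm d}t,$$
where, by (\ref{partial}),
$$\psi(s)=r'(s)+\frac{r(s)}{s}=\sum_{n=1}^\infty\frac{4j_n^2}{(s^2+j_n^2)^2}.$$
Since $\psi$ is strictly decreasing, $BB_z/z$ strictly decreases in $z$.
\end{IEEEproof}

For Theorem~\ref{bathtub} we compare the failure rate with $-f_b/f$, as in Glaser \cite{G80}. Let $0<\nu<1/2$, put $\epsilon=1-2\nu$, and define
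$$h=\frac{f}{Q},\quad \eta=-\frac{f_b}{f}=b+\frac{\epsilon}{b}-ar(ab),\quad w=h-\eta.$$
Since $H_b=h$ and $Qw=f-\eta Q$, we have
\begin{equation}
\label{w}
H_{bb}=hw,\qquad (Qw)_b=-Q\eta_b.
\end{equation}
The next lemma uses the sign of a derivative at a zero, as in \cite{Y11, Y11b}. The variable in our argument is $a$.

\begin{lemma}
\label{positive}
Let $0<\nu<1/2$. Then $w(a,b)>0$ for all $a\geq 0$ and $b\geq\sqrt{\epsilon}$.
\end{lemma}
\begin{IEEEproof}
Fix $b\geq\sqrt{\epsilon}$. Since $\eta(0,\cdot)$ strictly increases on $[b,\infty)$,
$$f(0,b)=\int_b^\infty\eta(0,t)f(0,t)\,{\rm d}t>\eta(0,b)Q(0,b).$$
Thus $w(0,b)>0$. It is therefore enough to prove that $w_a>0$ at every $a>0$ where $w=0$, because this rules out a first zero.

At such a point put $s=ab$ and $d=\epsilon-sr$, with $r$ and $r'$ evaluated at $s$. Then $b\eta=b^2+d$, and (\ref{riccati}) reads $sr'=s+rd$. By (\ref{score}), (\ref{transport}) and $h=\eta$,
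$$h_a=h(br-a-rh)=-\eta\,\frac{s+rd}{b}=-\left(1+\frac{d}{b^2}\right)sr'.$$
As $\eta_a=-r-sr'$, we obtain
$$w_a=r-\frac{d}{b^2}\,sr'.$$
Now $d<\epsilon\leq b^2$, and $d>-b^2$ because $\eta=h>0$. Termwise differentiation of (\ref{partial}) shows that $|sr'|\leq r$. Hence $w_a>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{bathtub}]
Fix $a\geq 0$. As $b\downarrow 0$ we have $bh\to 0$ and $b\eta\to\epsilon$, so $w<0$ for small $b$. By Lemma~\ref{positive}, $w(a,\cdot)$ has a largest zero $b_*\in(0,\sqrt{\epsilon})$, and $w>0$ beyond it. By (\ref{w}), it remains to show that $w<0$ on $(0,b_*)$.

At $b_*$ we have $\eta=h>0$. We also have $(Qw)_b\geq 0$ there, so $\eta_b\leq 0$. Therefore the function
$$N(b)=b^2\eta_b-b\eta=b^3(\eta/b)_b$$
is negative at $b_*$. By (\ref{partial}),
$$\frac{\eta}{b}=1+\frac{\epsilon}{b^2}-\sum_{n=1}^\infty\frac{2a^2}{a^2b^2+j_n^2},$$
and so
$$N(b)=-2\epsilon+4\sum_{n=1}^\infty\left(\frac{a^2b^2}{a^2b^2+j_n^2}\right)^2.$$
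Thus $N$ is nondecreasing, and $N<0$ on $(0,b_*]$. On this interval
$$b\eta_{bb}=\left(\frac{N}{b}\right)'=\frac{N'}{b}-\frac{N}{b^2}>0.$$
It follows that $\eta_b<0$ on $(0,b_*)$. By (\ref{w}), $Qw$ strictly increases on $(0,b_*]$. Since it vanishes at $b_*$, it is negative on $(0,b_*)$.
\end{IEEEproof}

Finally we turn to $u(a,b)=\Phi^{-1}(1-Q(a,b))$, starting with its behavior in $b$ alone.

\begin{lemma}
\label{limit}
Let $\nu\geq 1/2$, $c\geq 0$ and $z>0$, and let $B$ be as in (\ref{level}). Then $B(a,z)-a\to u(c,z)$ as $a\to\infty$. Moreover, $u_b\geq 1$ and $u_{bb}\leq 0$ on $[0,\infty)\times(0,\infty)$.
\end{lemma}
\begin{IEEEproof}
We may write $X_a^2=(Z+a)^2+Y$, where $Z$ is standard normal and $Y$ is an independent central chi square variable with $2\nu-1$ degrees of freedom ($Y=0$ if $\nu=1/2$). Then $X_a-a\to Z$ almost surely, so the quantiles of $X_a-a$ converge to those of $Z$. By (\ref{level}), $B(a,z)-a$ is the quantile of order $1-Q(c,z)$. This gives the limit. By Lemma~\ref{flow}, $u(c,\cdot)$ is therefore a pointwise limit of concave functions with slopes at least $1$, and it inherits both properties.
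\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{probit}]
Let $\nu\geq 1/2$ and $a,b>0$. Below, $r$ and its derivatives are evaluated at $ab$. The operator $D=\partial/\partial a+r\,\partial/\partial b$ differentiates along the level curves (\ref{level}). Put $\sigma=D(ab)=b+ar$. By (\ref{transport}), $Du=0$. Differentiating this identity gives
\begin{align*}
Du_a&=-br'u_b,\qquad Du_b=-ar'u_b,\\
Du_{bb}&=-2ar'u_{bb}-a^2r''u_b.
\end{align*}
By the first two formulas, the Hessian form of $u$ in the basis $(1,r)$, $(0,1)$ has the matrix
$$\begin{pmatrix}-\sigma r'u_b & -ar'u_b\\ -ar'u_b & u_{bb}\end{pmatrix}.$$
The upper left entry is negative by Lemma~\ref{ratio}. The determinant equals $\sigma r'u_b^3W$, where
$$W=-\frac{u_{bb}}{u_b^2}-\frac{a^2r'}{\sigma u_b}.$$
We show that $W>0$. Using the formulas above and $D\sigma=2r+ar'\sigma$, we find
\begin{align*}
D\left(-\frac{u_{bb}}{u_b^2}\right)&=\frac{a^2r''}{u_b},\\
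D\left(\frac{a^2r'}{\sigma u_b}\right)&=\frac{1}{u_b}\left(a^2r''+\frac{2ar'}{\sigma}-\frac{2a^2rr'}{\sigma^2}\right).
\end{align*}
Consequently
$$DW=-\frac{2abr'}{\sigma^2u_b}<0,$$
and $W$ strictly decreases along each level curve as $a$ grows.

Along such a curve $b/a\to 1$ as $a\to\infty$, by Lemma~\ref{limit}. Lemma~\ref{ratio} and $r(0)=0$ give $r'(s)\leq r(s)/s\leq 1/s$. Since $u_{bb}\leq 0$, $u_b\geq 1$ and $\sigma\geq b$, we have $W\geq -a/b^2$, and this lower bound tends to $0$ along the curve. Hence $W>0$ on the whole curve. Every point lies on a level curve, so the Hessian of $u$ is negative definite for $a,b>0$. Concavity extends to $a=0$ by continuity. As $\log\Phi$ is increasing and concave, $\log(1-Q)=\log\Phi(u)$ is jointly concave too.

Now let $0<\nu<1/2$. For fixed $s>0$,
$$a^{2\nu}e^{a^2/2}\big(1-Q(a,s/a)\big)=\int_0^s x^\nu e^{-x^2/(2a^2)}I_{\nu-1}(x)\,{\rm d}x,$$
which tends to $s^\nu I_\nu(s)$ as $a\to\infty$. The logarithmic derivative of this limit is $1/r(s)$. By (\ref{large}) it is less than $1$ for large $s$ and tends to $1$, so it is not nonincreasing. Thus $s^\nu I_\nu(s)$ strictly violates the log-concavity inequality at some three points. The same three points give a violation for $1-Q(a,s/a)$ whenever $a$ is large enough.
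\end{IEEEproof}

\end{document}
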